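# Continual Lifting of Koopman Dynamics under Arbitrary Domain Shift: Optimal Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman models make linear control available for nonlinear robots, and they are often refined with data gathered by the controller that uses them. Such data depend on the current model, whereas the usual convergence rates require independent samples and a well-conditioned Gram matrix. The rate $\mathcal O(\sqrt{\ln n/m}+n^{-1/2})$ of Li et al. (2024), for $m$ samples and latent dimension $n$, also requires the embedding functions to be eigenfunctions. This paper removes these requirements. We give a convex update rule whose ordered on-policy errors are dominated, in a weighted $\ell_2$ norm, by the best uniform approximation errors of the embedding. The inequality holds for every data sequence and every embedding with bounded coordinates. It has no logarithmic or dimension-dependent factor, and it is optimal for every decay of the approximation errors. If they decay as $n^{-\alpha}$, the median on-policy error is $\mathcal O(m^{-\alpha}+n^{-\alpha})$, so $m=\mathcal O(n)$ samples suffice. Under the hypotheses of Li et al., the averaged model has error $\mathcal O(m^{-1/2}+n^{-1})$.

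## 1. Introduction

A Koopman model lifts the state of a nonlinear system into a latent space and predicts with a matrix, so that linear model predictive control (MPC) applies. Its accuracy is limited by the latent dimension and by the part of the state space covered by the data. Li et al. (2024) improve both for legged robots. They run MPC with the current model, collect the failures, enlarge the latent space and train again.

Their Theorem 1 supports this procedure through an analysis of extended dynamic mode decomposition (EDMD). It assumes (1) i.i.d. samples, (2) a bounded latent state and (3) orthogonal embedding functions, and states convergence for $m=\Omega(n\ln n)$. If also (4) the eigenvalues decay as $1/i$ and (5) the embedding consists of the leading eigenfunctions, it states

$$\text{error}\le \mathcal O\big(\sqrt{\ln n/m}\big)+\mathcal O\big(n^{-1/2}\big). \tag{1}$$

The first term hides a factor $(B^2/\gamma)^2$, where $B$ bounds the latent state and $\gamma$ bounds the Gram matrix from below. Abuduweili et al. (2026) note that $B^2/\gamma\ge n$. They sharpen the sampling term to $\sqrt{\kappa_n\ln n/m}$, with a leverage constant $\kappa_n\ge n$ that depends on the sampling distribution.

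Two difficulties remain. (a) Failure data are selected by the learned model, so they follow no fixed distribution. (b) A practical embedding is not invariant, and least squares can amplify its approximation error without limit on states it has not seen.

We address both with an update that maintains models at all dyadic latent dimensions and learns how far apart they need to be. Our contributions are as follows.

1. We bound the on-policy errors by the approximation errors of the embedding, for arbitrary data (Theorem 1). Hypotheses (1), (3), (4) and (5) are dropped, and the bound in (2) does not enter the constant.
2. For i.i.d. data we obtain convergence with no relation between $m$ and $n$, and we improve both terms of (1) (Corollary 2).
3. We prove matching lower bounds for every approximation profile (Theorem 3). We also show that ordinary EDMD cannot satisfy our guarantee, so a change of update rule is necessary.

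## 2. Problem Formulation

### 2.1 Preliminary: Koopman Models

Consider $s^+=f(s)$ on a set $\mathcal S$, with Koopman operator $\mathcal Kh=h\circ f$. Let $\phi_1,\phi_2,\dots$ be real functions on $\mathcal S$, each of them bounded, and put $\Phi_j=(\phi_1,\dots,\phi_j)^\top$.

We wish to predict an observable $z:\mathcal S\to\mathcal Y$ with values in a real separable Hilbert space. The target is $F=z\circ f$. The models of latent dimension $j$ form the space

$$\mathcal V_j=\{K\Phi_j:\ K:\mathbb R^j\to\mathcal Y\text{ linear}\},\qquad \mathcal V_0=\{0\}.$$

For $z=\Phi_n$, a model in $\mathcal V_n$ is an $n\times n$ Koopman matrix, and $F-K\Phi_n$ is its linearization error. For a controlled system, take $s=(x,u)$, list the inputs among the embedding functions, and predict the next latent state.

Write $\|G\|_\infty=\sup_s\|G(s)\|$. The **approximation profile** of a bounded map $G:\mathcal S\to\mathcal Y$ is

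$$\varepsilon_j(G)=\inf_{g\in\mathcal V_j}\|G-g\|_\infty,\qquad j=0,1,2,\dots$$

### 2.2 On-Policy Data Collection

Fix a largest latent dimension $n\in\mathbb N\cup\{\infty\}$, and write $a\wedge b=\min(a,b)$. At iteration $t=1,2,\dots$ the learner deploys a model $g_t\in\mathcal V_{t\wedge n}$. A collector then returns a finite nonempty batch $\mathcal D_t$ of pairs $(s,y)\in\mathcal S\times\mathcal Y$. The data are *exact* if $y=F(s)$.

The collector is unrestricted. It may know $f$ and $g_t$, and it may return an MPC rollout, only the failures, or a single worst state. The **on-policy error** is measured before training on the new batch:

$$e_t=\|y-g_t\|_t,\qquad\text{where}\quad \|h\|_t^2=\frac1{|\mathcal D_t|}\sum_{(s,y)\in\mathcal D_t}\|h(s,y)\|^2 .$$

A collector can postpone an unfamiliar state for as long as it likes, so no rate is possible at a prescribed iteration. We therefore bound the decreasing rearrangement $e_1^\downarrow\ge\dots\ge e_k^\downarrow$ of $e_1,\dots,e_k$.

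## 3. Multilevel Incremental Koopman Algorithm

The algorithm has one parameter $\beta\in\mathbb R$, which selects the norm in which errors are controlled. It does not use the profile or the number of iterations. Put

$$\beta_+=\max(\beta,0),\quad c=10+4\lceil\beta_+\rceil,\quad w_j=2^{\beta j},\quad n_j=2^j\wedge n,\quad J_t=\lfloor\log_2t\rfloor .$$

### 3.1 Initialization and Increment of the Latent Space

Level $j\ge0$ uses the first $n_j$ embedding functions and becomes active at iteration $2^j$. A linear change of coordinates (Lemma C.1) turns $\Phi_{n_j}$ into a map $\psi_j:\mathcal S\to\mathbb R^{p_j}$, with $p_j\le2^j$, such that

$$\|\psi_j\|_\infty\le1,\quad\text{and every } g\in\mathcal V_{n_j}\text{ equals }\Theta_j\psi_j\text{ with }\|\Theta_j\|_F^2\le2^j\|g\|_\infty^2. \tag{2}$$

Here $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

Let $x_j=(\psi_0,\dots,\psi_j,0,0,\dots)$ and $\Theta=(\Theta_0,\Theta_1,\dots)$. The level-$j$ model is $\Theta x_j=\sum_{i\le j}\Theta_i\psi_i\in\mathcal V_{n_j}$. The learner also keeps a radius $r_j$ for each level, and a positive definite matrix $A$ that defines the metric $\|\Theta\|_A=\|\Theta A^{1/2}\|_F$. Initially

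$$\Theta^0=0,\qquad r^0=0,\qquad A_0=\operatorname{diag}(w_0I_{p_0},w_1I_{p_1},\dots).$$

### 3.2 Training with a New Batch

At iteration $t$ the learner deploys $g_t=\Theta^{t-1}x_{J_t}$. After receiving $\mathcal D_t$, it computes the solution $(\Theta^t,r^t,\zeta_t)$ of the strongly convex program

$$
\begin{aligned}
\min_{\Theta,r,\zeta}\quad&\|\Theta-\Theta^{t-1}\|_{A_{t-1}}^2+5c\Big(\sum_j2^jw_j(r_j-r_j^{t-1})^2+t^{\beta_+}\zeta^2\Big)\\
\text{s.t.}\quad&\|\Theta x_{J_t}-\Theta x_j\|_\infty\le r_j,\qquad \|y-\Theta x_j\|_t\le r_j+\zeta,\qquad 0\le j\le J_t .
\end{aligned}\tag{3}
$$

The second constraint fits every level to the batch. The first prevents fine levels from spoiling a coarse prediction at unvisited states. It involves only the embedding functions and needs no additional transitions. Blocks above $J_t$ are unconstrained and uncoupled from the others, so they remain zero.

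### 3.3 Continual Update of the Metric

Let $Q_{t,j}$ be the average of $x_jx_j^\top$ over $\mathcal D_t$. The leverage of the batch at level $j$ is

$$d_t(j)=w_j\operatorname{tr}(A_{t-1}^{-1}Q_{t,j}).$$

If $d_t(j)\le1$ for all $j\le J_t$, set $A_t=A_{t-1}$. Otherwise *select* the smallest $j$ with $d_t(j)>1$ and set

$$A_t=A_{t-1}+w_jQ_{t,j}. \tag{4}$$

### 3.4 Theoretical Analysis

The results below are proved in Appendix C.

**Theorem 1.** *For each $\beta\in\mathbb R$ there is a constant $C_\beta$, depending only on $\beta$, such that the following hold for every embedding, every $n$ and every collector.*

*(a) For every $k$ and every bounded $G:\mathcal S\to\mathcal Y$,*

$$\sum_{t=1}^kt^\beta(e_t^\downarrow)^2\le C_\beta\Big(\sum_{t=1}^kt^\beta\,\varepsilon_{(t-1)\wedge n}(G)^2+\sum_{t=1}^kt^{\beta_+}\|y-G\|_t^2\Big). \tag{5}$$

*In particular, for exact data, bounded $F$ and $\beta=0$,*

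$$\sum_{t=1}^ke_t^2\le C_0\sum_{t=0}^{k-1}\varepsilon_{t\wedge n}(F)^2. \tag{6}$$

*(b) Suppose the data are exact and $\varepsilon_j(F)\le\Lambda(j+1)^{-\alpha}$, where $\beta\ge0$ and $0<\alpha<(\beta+1)/2$. Then for every $\eta\in(0,1)$, all but at most $\eta k$ of the first $k$ iterations satisfy*

$$e_t\le C_{\alpha,\beta}\,\Lambda\,\eta^{-(\beta+1)/2}\big(k^{-\alpha}+n^{-\alpha}\big).$$

*(c) Suppose the data are exact, $n=\infty$, $\beta\ge-1$ and $\sum_tt^\beta\varepsilon_{t-1}(F)^2<\infty$. Then $e_t\to0$.*

Inequality (6) says that, on average and up to a universal constant, the model learned from $t$ batches is as accurate as the best uniform approximation of dimension $t\wedge n$. The last sum in (5) allows for disturbances, and for approximation that is good only on the visited states.

One sample per iteration is enough. With $m=k$ samples and $\varepsilon_j(F)=\mathcal O(j^{-\alpha})$, the rates are:

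| | Root mean square error ($\beta=0$) | Median error ($\beta=2\alpha$) |
|---|---|---|
| $\alpha<1/2$ | $m^{-\alpha}+n^{-\alpha}$ | $m^{-\alpha}+n^{-\alpha}$ |
| $\alpha=1/2$ | $\sqrt{\ln(en)/m}+n^{-1/2}$ | $m^{-1/2}+n^{-1/2}$ |
| $\alpha>1/2$ | $m^{-1/2}+n^{-\alpha}$ | $m^{-\alpha}+n^{-\alpha}$ |

Suppose the collector seeks failures, in the sense that $e_t\ge\kappa\|F-g_t\|_\infty$ for some $\kappa>0$. Then (b) bounds the error on the entire state space, at the cost of a factor $1/\kappa$. Also, the theorem holds path by path. For a fixed target, new embedding functions may therefore be trained on earlier batches, provided the old ones are kept.

We next specialize to the setting of (1). All functions are now measurable, and $\|\cdot\|_\mu$ denotes the $L_2(\mu)$ norm.

**Corollary 2.** *Draw $s_1,\dots,s_m$ independently from any distribution $\mu$. Run the algorithm with $\beta=0$ and $\mathcal D_t=\{(s_t,F(s_t))\}$, and let $\bar g=\frac1m\sum_tg_t\in\mathcal V_n$, where $n<\infty$.*

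*(a) For every bounded $G$,*

$$\mathbb E\|F-\bar g\|_\mu^2\le C_0\Big(\|F-G\|_\mu^2+\frac1m\sum_{t=0}^{m-1}\varepsilon_{t\wedge n}(G)^2\Big).$$

*If $F$ is bounded, then with probability at least $1-\delta$,*

$$\|F-\bar g\|_\mu^2\le\frac{2C_0\ln(e/\delta)}m\sum_{t=0}^{m-1}\varepsilon_{t\wedge n}(F)^2 .$$

*(b) Suppose $(\phi_i)$ is an orthonormal basis of $L_2(\mu)$ and $\|\mathcal K\|\le M$ with $M$ known. A final projection of the averaged model gives an operator $\widehat{\mathcal K}$ with range in $\operatorname{span}(\phi_1,\dots,\phi_n)$ such that, for every $h\in L_2(\mu)$,*

$$\mathbb E\|\widehat{\mathcal K}h-\mathcal Kh\|_\mu^2\to0\qquad\text{as } m\wedge n\to\infty .$$

*(c) Suppose $\mathcal K\phi_i=\lambda_i\phi_i$, $|\lambda_i|\le\Lambda/i$, and $\|\Phi_j\|_\infty\le B$ for all $j$. Take $z=\Phi_n$. With probability at least $1-\delta$, every finite combination $h=\sum_ia_i\phi_i$ with $\sum_ia_i^2\le1$ satisfies*

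$$\Big\|\mathcal Kh-\sum_{i\le n}a_i\bar g_i\Big\|_\mu\le B\Lambda\Big(2\sqrt{\frac{C_0\ln(e/\delta)}m}+\frac1{n+1}\Big).$$

Part (c) is the direct comparison with (1). Its hypotheses make the latent space invariant, so EDMD is itself exact on that space once its Gram matrix is invertible. The main gain is that Theorem 1 needs neither invariance nor invertibility.

## 4. Worst-Case Examples

We examine the bounds through three questions. **Q1** Can another learner do better? **Q2** Would ordinary EDMD suffice? **Q3** Must the learner know the embedding away from the data?

### 4.1 Optimality for Every Profile

**Theorem 3.** *Let $1\ge a_0\ge a_1\ge\dots\ge0$. There are an embedding, an observable and a family of systems, all with $\varepsilon_j(F)\le a_j$ for every $j$, with the following properties.*

*(a) For every deterministic learner with models in $\mathcal V_n$, some system and some sequence of exact data give $e_t^\downarrow\ge a_{(t-1)\wedge n}$ for all $t\le k$.*

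*(b) For each $m\ge2$ there is a distribution $\mu$ under which the embedding functions are orthogonal, and such that every estimator $\hat g\in\mathcal V_n$ based on $m$ i.i.d. transitions has, for some system,*

$$\mathbb E\|F-\hat g\|_\mu^2\ge\frac1{4m}\sum_{t=0}^{m-1}a_{t\wedge n}^2 .$$

*Proof.* Let $\mathcal S$ be the unit ball of $\ell_1$, with unit vectors $v_i$. Put $\phi_i(s)=s_i$ and $z=\phi_1$. For signs $\sigma_i=\pm1$ define

$$f_\sigma(s)=\Big(\sum_i\sigma_ia_{i-1}s_i\Big)v_1 .$$

Truncating the sum shows that $\varepsilon_j(F)\le a_j$.

(a) At iteration $t$, present the state $v_{t\wedge(n+1)}$. If $t\le n$, the earlier data do not depend on $\sigma_t$, and one choice of this sign gives $e_t\ge a_{t-1}$. If $t>n$, every model vanishes at $v_{n+1}$, so $e_t=a_n$. These lower bounds are nonincreasing in $t$, so they also hold for the rearrangement.

(b) Let $\mu=\frac1m\sum_{t\le m}\delta_{v_{t\wedge(n+1)}}$, and draw the signs independently and uniformly. Distinct embedding functions have zero product on the support of $\mu$. Each $v_i$ with $i\le m\wedge n$ is unobserved with probability $(1-1/m)^m\ge1/4$, and the expected squared error there is then at least $a_{i-1}^2$. At $v_{n+1}$ the error is always $a_n$. Summing gives the bound on average over $\sigma$, hence for some $\sigma$. ∎

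Thus (5) for exact data and $G=F$ is optimal up to $C_\beta$ for every profile, and so is Corollary 2(a). In particular, arbitrary domain shift costs only a constant factor over the worst i.i.d. problem.

For $a_j=(j+1)^{-\alpha}$, the number of samples needed for root mean square error $\mathcal O(n^{-\alpha})$ has exact order

$$n\quad(\alpha<1/2),\qquad n\ln n\quad(\alpha=1/2),\qquad n^{2\alpha}\quad(\alpha>1/2).$$

The rule $m\asymp n\ln n$ is therefore the sharp one precisely at $\alpha=1/2$. This answers **Q1**.

### 4.2 Ablation on the Update Rule

Let $\mathcal S=\{0,\tau,1\}$ with $0<\tau<1$, and let $z(s)=\phi_1(s)=s$. Put $f(\tau)=1$ and $f(0)=f(1)=0$, so that $\varepsilon_j(F)\le1$ for all $j$. Give the state $1$ mass $1/m$, where $m\ge2$, and give $\tau$ the remaining mass.

With probability at least $1/4$, all $m$ samples equal $\tau$. EDMD then returns $K=1/\tau$, whose $L_2(\mu)$ error is at least $1/(\tau\sqrt m)$. Since $\tau$ is arbitrary, EDMD admits no bound in terms of $m$, $n$ and an upper bound on the profile, even for i.i.d. data. This answers **Q2**.

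### 4.3 Ablation on Access to the Embedding

**Proposition 4.** *Suppose a learner chooses its matrix using only the past pairs $(\Phi_n(s),y)$. For every $k\ge2$ there is a system with $n=2$ and a single trajectory on which this learner has $\mathbb E\sum_{t\le k}e_t^2\ge k/16$, while the right side of (6) is at most $3C_0$.*

*Proof.* Let $f$ be the cyclic shift on $\{1,\dots,k\}$. Draw independent uniform digits $b_t\in\{0,\dots,k-1\}$, and put $\theta_t=\sum_{i\le t}b_ik^{-i}$. Define

$$z(f(t))=b_t/k,\qquad \Phi_2(t)=k^{t-k}(1,\theta_{t-1})^\top .$$

The model $k^{k-1}(\theta_k,-1)\Phi_2(t)=k^{t-1}(\theta_k-\theta_{t-1})$ is within $1/k$ of $F(t)$. Hence $\varepsilon_0,\varepsilon_1\le1$ and $\varepsilon_2\le1/k$, which bounds (6).

Present state $t$ at iteration $t$. Both the learner's matrix and $\Phi_2(t)$ are independent of $b_t$. Thus $\mathbb Ee_t^2\ge\operatorname{Var}(b_t/k)=(1-k^{-2})/12\ge1/16$. Some choice of digits attains at least the average. ∎

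This covers ridge EDMD with any tuning computed from the lifted data, and it answers **Q3**.

## 5. Conclusion and Future Works

A growing linear Koopman model can match the approximation power of its embedding up to a constant, however its data are collected. The resulting rates are optimal for every approximation profile.

The result is theoretical, and its constants are large. The uniform constraints in (3) are semi-infinite in general, and we make no claim about their cost for neural embeddings. We bound one-step errors and treat disturbances as adversarial, so closed-loop stability and the averaging of random noise are not covered. We also do not know whether one algorithm can achieve $e_t^\downarrow=\mathcal O(t^{-\alpha})$ simultaneously for all $t\le k$ and all $k$ when $n=\infty$.

## Appendix A. Related Works

**Koopman Operator Theory.** Korda and Mezić (2018) prove convergence of EDMD in an iterated limit. Nüske et al. (2023), Philipp et al. (2024) and Llamazares-Elias et al. (2024) give finite-data bounds under independent or ergodic sampling.

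The closest successor to (1) is Abuduweili et al. (2026). With $\kappa_n=\mathcal O(n)$ and projection error $n^{-\alpha}$, their balanced rate is $(\ln m/m)^{\alpha/(2\alpha+1)}$. Corollary 2 gives the larger exponent $\min(\alpha,1/2)$ with no condition on $\kappa_n$. The hypotheses differ, since their projection error is measured in $L_2(\mu)$ and our profile is uniform. For favorable sampling measures, least squares can converge faster than $m^{-1/2}$ (Cohen et al., 2013; Fassler et al., 2026). Theorem 3 shows that this is impossible uniformly over $\mu$.

**Learning under Domain Shift.** Ross and Bagnell (2012) reduce iterative system identification to online learning, and we adopt that viewpoint. Amortila et al. (2024) avoid the amplification of uniform misspecification under a bounded density ratio. Lazar (2026) uses priors to avoid persistent excitation in adaptive Koopman control. Proposition 4 is in the spirit of the impossibility result of Chen et al. (2026) for scale-invariant regression.

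**Online Regression.** Gradient descent has loss bounds in terms of one Hilbert norm of the target (Cesa-Bianchi et al., 1996). Second-order methods have regret of order $n\ln k$ (Hazan et al., 2007), whereas the part of (6) due to learning is $\sum_{j<n}\varepsilon_j^2$.

Attias et al. (2023) characterize realizable online regression, and Doron-Arad et al. (2026) bound its loss by an entropy integral. For scalar outputs this already gives finite cumulative squared loss when $\alpha>1/2$. In these bounds the learner knows the class and sees each input before predicting, and the entropy grows with the output dimension. Our learner commits to one linear model before the batch is chosen, as MPC requires. It does not know the profile, and its bound is independent of the output dimension.

**Origin of the Techniques.** Several ingredients are standard:

- The normalization (2) is due to Kiefer and Wolfowitz (1960).
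- Updates driven by data constraints appear in set-membership identification (Fogel and Huang, 1982) and passive-aggressive learning (Crammer et al., 2006).
- Determinant counting is used by Abbasi-Yadkori et al. (2011), and online chaining by Gaillard and Gerchinovitz (2015).
- The passage to i.i.d. data follows Cesa-Bianchi et al. (2004).

Inequality (5) resembles in form the inequality of Carl (1981). Its consequence for failure-seeking collectors parallels the greedy kernel rates of Wenzel et al. (2021). To our knowledge, the coupling of levels through learned radii in (3), and the inequality it yields, are new.

## Appendix B. Algorithm

**Algorithm 1: Multilevel Incremental Koopman Algorithm**

**Input:** embedding functions, largest dimension $n$, exponent $\beta$.

Initialize $\Theta^0$, $r^0$ and $A_0$ as in Section 3.1. For $t=1,2,\dots$:

1. If $t=2^j$, compute $\psi_j$ and activate level $j$.
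2. Deploy $g_t=\Theta^{t-1}x_{J_t}$ and receive $\mathcal D_t$.
3. Solve (3) to obtain $(\Theta^t,r^t,\zeta_t)$.
4. If some $j\le J_t$ has $d_t(j)>1$, apply (4) with the smallest such $j$. Otherwise keep the metric.

## Appendix C. Proof of Koopman Model Convergence

Fix $k$ and a bounded map $G$. Only the levels $0,\dots,J_k$ occur, so all matrices $A_t$ may be taken finite. Let $\mathcal E$ denote the expression in parentheses in (5).

### C.1 Preliminary

**Lemma C.1** (Kiefer and Wolfowitz). *There is a linear image $\psi_j$ of $\Phi_{n_j}$ satisfying (2).*

*Proof.* Let $v:\mathcal S\to\mathbb R^p$ list a basis of $\operatorname{span}(\phi_1,\dots,\phi_{n_j})$. The case $p=0$ is trivial. Otherwise the closure $X$ of $v(\mathcal S)$ is compact and spans $\mathbb R^p$.

Let $\Gamma$ maximize the determinant on the compact set $\operatorname{conv}\{uu^\top:u\in X\}$. Then $\Gamma\succ0$. Differentiating $\ln\det((1-\eta)\Gamma+\eta uu^\top)$ at $\eta=0$ gives $u^\top\Gamma^{-1}u\le p$ for $u\in X$. Hence $\psi_j=(p\Gamma)^{-1/2}v$ has norm at most one.

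If $g=Kv$, take $\Theta_j=K(p\Gamma)^{1/2}$. Then $\|\Theta_j\|_F^2=p\operatorname{tr}(K\Gamma K^*)\le p\|g\|_\infty^2$. ∎

In particular, $\mathcal V_{n_j}$ is isomorphic to a Hilbert space, so best uniform approximations from it exist.

The feasible set of (3) is closed, convex and nonempty. Increasing a radius or the slack preserves feasibility. By minimality,

$$0\le r_j^{t-1}\le r_j^t\le r_j^k,\qquad \zeta_t\ge0. \tag{7}$$

For $\rho=(r_0,\dots,r_{J_k};\zeta_1,\dots,\zeta_k)$ and $\xi=(\Theta,\rho)$, define

$$R(\rho)=\sum_j2^jw_jr_j^2+\sum_tt^{\beta_+}\zeta_t^2,\qquad |\xi|_t^2=\|\Theta\|_{A_t}^2+5cR(\rho).$$

Let $\rho^t=(r^t;\zeta_1,\dots,\zeta_t,0,\dots,0)$ and $\xi^t=(\Theta^t,\rho^t)$. Let $\mathcal C_t$ be the set of $\xi$ that satisfy the constraints of (3) with their $t$-th slack. Then $\xi^t$ is the projection of $\xi^{t-1}$ onto $\mathcal C_t$ in the Hilbert norm $|\cdot|_{t-1}$. We write $\Delta_t=|\xi^t-\xi^{t-1}|_{t-1}$ for the step length.

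### C.2 Control of the Sampling Error

No concentration inequality is available for arbitrary data. Instead we count the batches of high leverage.

**Lemma C.2.** *Level $0$ is never selected, and level $j$ is selected at most $c2^j$ times.*

*Proof.* Since $A_{t-1}\succeq A_0$ and $\|\psi_0\|_\infty\le1$, we have $d_t(0)\le1$.

Suppose level $j$ is selected at $t_1<\dots<t_N$, and put $H_l=A_0+w_j\sum_{i\le l}Q_{t_i,j}$. Then $H_{l-1}\preceq A_{t_l-1}$. Using $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, we get

$$\frac{\det H_l}{\det H_{l-1}}\ge1+w_j\operatorname{tr}(H_{l-1}^{-1}Q_{t_l,j})\ge1+d_{t_l}(j)>2 .$$

Consider $A_0^{-1/2}H_NA_0^{-1/2}$. Its $i$-th diagonal block has trace at most $p_i+Nw_j/w_i$ if $i\le j$, and is the identity if $i>j$. Apply Hadamard's inequality, and then the arithmetic–geometric mean inequality within each block. Since $p_i\le2^i$ and $(1+a/p)^p$ increases with $p$,

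$$2^N\le\prod_{i=0}^j\Big(1+\frac{Nw_j}{2^iw_i}\Big)^{2^i}.$$

Write $N=u2^j$ and $l=j-i$. Taking logarithms gives

$$u\le\sum_{l\ge0}2^{-l}\log_2\big(1+u2^{(\beta_++1)l}\big)\le2\log_2(1+u)+2\beta_++2 .$$

Finally, $2\log_2(1+u)\le u/2+3$ for $u\ge0$, so $u\le4\beta_++10\le c$. ∎

**Lemma C.3.** *Fix $j\le J_k$. All but at most $(2c+1)(2^j-1)$ iterations $t\le k$ satisfy*

$$e_t\le2r_j^k+\zeta_t+w_j^{-1/2}\Delta_t .$$

*Proof.* Discard the $2^j-1$ iterations with $t<2^j$. Also discard those with $d_t(j)>1$. At each of the latter, a level in $\{1,\dots,j\}$ is selected, so Lemma C.2 bounds their number by $2c(2^j-1)$.

For any remaining $t$,

$$e_t\le\|y-\Theta^tx_j\|_t+\|(\Theta^t-\Theta^{t-1})x_j\|_t+\|\Theta^{t-1}x_j-\Theta^{t-1}x_{J_t}\|_\infty .$$

The first term is at most $r_j^t+\zeta_t$ by (3). The second is at most

$$\|\Theta^t-\Theta^{t-1}\|_{A_{t-1}}\,\|A_{t-1}^{-1/2}x_j\|_t\le\Delta_t\sqrt{d_t(j)/w_j}\le w_j^{-1/2}\Delta_t .$$

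The third term vanishes if $j=J_t$. Otherwise $t\ge2$ and $j\le J_{t-1}$. A newly activated block is zero, so $\Theta^{t-1}x_{J_t}=\Theta^{t-1}x_{J_{t-1}}$, and the constraint at iteration $t-1$ bounds this term by $r_j^{t-1}$. Now apply (7). ∎

### C.3 Control of the Projection Error

The best approximations of $G$ give a point that is feasible at every iteration.

**Lemma C.4.** *There is $\xi^\star=(\Theta^\star,\rho^\star)\in\bigcap_{t\le k}\mathcal C_t$ with $\rho^\star\ge0$ such that $\|\Theta^\star\|_{A_0}^2$ and $R(\rho^\star)$ are both at most $4^{\beta_++2}\mathcal E$.*

*Proof.* Let $G_j\in\mathcal V_{n_j}$ be a best uniform approximation of $G$, with error $a_j=\varepsilon_{n_j}(G)$. Put $G_{-1}=0$ and $a_{-1}=\varepsilon_0(G)$. By (2) we can write

$$G_j-G_{j-1}=\Theta_j^\star\psi_j,\qquad\|\Theta_j^\star\|_F^2\le4\cdot2^ja_{j-1}^2 .$$

Thus $\Theta^\star x_j=G_j$. Set $r_j^\star=2a_j$ and $\zeta_t^\star=\|y-G\|_t$. The triangle inequality gives $\xi^\star\in\mathcal C_t$ for every $t$. With $P=\sum_{j\le J_k}2^jw_ja_{j-1}^2$, we have

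$$\|\Theta^\star\|_{A_0}^2\le4P,\qquad R(\rho^\star)\le4P+\sum_tt^{\beta_+}\|y-G\|_t^2 .$$

It remains to bound $P$. The terms $j=0,1$ total at most $4^{\beta_++1}\varepsilon_0(G)^2$. For $j\ge2$, each of the $2^{j-2}$ integers $t\in(2^{j-2},2^{j-1}]$ satisfies $w_j\le4^{\beta_+}t^\beta$ and $a_{j-1}\le\varepsilon_{(t-1)\wedge n}(G)$. These ranges are disjoint and lie in $[2,k]$. Hence

$$P\le4^{\beta_++1}\sum_{t=1}^kt^\beta\varepsilon_{(t-1)\wedge n}(G)^2,$$

and both bounds follow. ∎

Each projection moves the iterate toward $\xi^\star$, while an update of the metric can increase the distance. The weight $5c$ on the radii is chosen to absorb this increase.

**Lemma C.5.** *We have $\sum_{t\le k}\Delta_t^2+R(\rho^k)\le23c\cdot4^{\beta_++2}\mathcal E$.*

*Proof.* Since $\xi^\star\in\mathcal C_t$, the projection inequality gives

$$|\xi^t-\xi^\star|_{t-1}^2+\Delta_t^2\le|\xi^{t-1}-\xi^\star|_{t-1}^2. \tag{8}$$

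Put $I_t=|\xi^t-\xi^\star|_t^2-|\xi^t-\xi^\star|_{t-1}^2$. This is zero unless a level $j$ is selected at iteration $t$. In that case we use that $\xi^t$ and $\xi^\star$ both satisfy the data constraint at level $j$. Together with (7) and $w_j\le t^{\beta_+}$, this gives

$$
\begin{aligned}
I_t=w_j\|(\Theta^t-\Theta^\star)x_j\|_t^2&\le w_j(r_j^t+\zeta_t+r_j^\star+\zeta_t^\star)^2\\
&\le2w_j(r_j^k+r_j^\star)^2+2t^{\beta_+}(\zeta_t+\zeta_t^\star)^2 .
\end{aligned}
$$

By Lemma C.2,

$$\sum_tI_t\le2cR(\rho^k+\rho^\star)\le4cR(\rho^k-\rho^\star)+16cR(\rho^\star).$$

Sum (8) over $t$. Since $\xi^0=0$ and $|\xi^k-\xi^\star|_k^2\ge5cR(\rho^k-\rho^\star)$, we obtain

$$\sum_t\Delta_t^2+cR(\rho^k-\rho^\star)\le\|\Theta^\star\|_{A_0}^2+21cR(\rho^\star).$$

As $c\ge2$, we also have $R(\rho^k)\le cR(\rho^k-\rho^\star)+cR(\rho^\star)$. The quantity in the lemma is therefore at most $\|\Theta^\star\|_{A_0}^2+22cR(\rho^\star)$, and Lemma C.4 applies. ∎

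### C.4 Convergence under the Incremental Strategy

**Proof of Theorem 1(a).** Put $L=2c+3$ and fix $j\le J_k$. Besides the exceptions in Lemma C.3, discard the $2^j-1$ iterations with the largest $\zeta_t$ and the $2^j-1$ with the largest $\Delta_t$. At most $L(2^j-1)$ iterations are discarded in total. Therefore

$$e_\ell^\downarrow\le q_j:=2r_j^k+\zeta_{2^j}^\downarrow+w_j^{-1/2}\Delta_{2^j}^\downarrow\qquad\text{for } L(2^j-1)<\ell\le k .$$

Group the indices $\ell\le k$ by the conditions $L(2^j-1)<\ell\le L(2^{j+1}-1)$. Group $j$ has at most $L2^j$ members, and they satisfy $2^j\le\ell\le2L\cdot2^j$. In particular $j\le J_k$ and $\ell^\beta\le(2L)^{\beta_+}w_j$. It follows that

$$\sum_{\ell\le k}\ell^\beta(e_\ell^\downarrow)^2\le L(2L)^{\beta_+}\sum_{j\le J_k}2^jw_jq_j^2 .$$

Comparing the index $2^j$ with the integers in $(2^{j-1},2^j]$ gives

$$\sum_j2^j(\Delta_{2^j}^\downarrow)^2\le2\sum_t\Delta_t^2$$

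and

$$\sum_j2^jw_j(\zeta_{2^j}^\downarrow)^2\le2^{1+\beta_+}\sum_tt^{\beta_+}(\zeta_t^\downarrow)^2\le2^{1+\beta_+}\sum_tt^{\beta_+}\zeta_t^2 .$$

The last step is the rearrangement inequality. Since $q_j^2\le12(r_j^k)^2+3(\zeta_{2^j}^\downarrow)^2+3(\Delta_{2^j}^\downarrow)^2/w_j$, we conclude that

$$\sum_j2^jw_jq_j^2\le12\cdot2^{\beta_+}\Big(R(\rho^k)+\sum_t\Delta_t^2\Big).$$

Lemma C.5 now proves (5), with $C_\beta=4416\,cL(16L)^{\beta_+}$. ∎

**Proof of Theorem 1(b).** Take $G=F$. Since $\beta-2\alpha>-1$, the right side of (5) is at most a constant depending on $\alpha$ and $\beta$ times $\Lambda^2k^{\beta+1}(k^{-2\alpha}+n^{-2\alpha})$. The left side is at least $(e_\ell^\downarrow)^2\ell^{\beta+1}/(\beta+1)$ for every $\ell\le k$. Choose $\ell=\lceil\eta k\rceil$. ∎

**Proof of Theorem 1(c).** With $G=F$, the right side of (5) is bounded uniformly in $k$. If $N$ of the first $k$ errors exceed $\eta>0$, the left side is at least $\eta^2\sum_{t\le N}t^\beta$. This series diverges for $\beta\ge-1$, so only finitely many errors exceed $\eta$. ∎

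**Proof of Corollary 2(a).** The model $g_t$ depends only on $s_1,\dots,s_{t-1}$, so $\mathbb E[e_t^2\mid s_1,\dots,s_{t-1}]=\|F-g_t\|_\mu^2$. By convexity,

$$\|F-\bar g\|_\mu^2\le\frac1m\sum_t\|F-g_t\|_\mu^2 .$$

Taking expectations in (5) gives the first claim.

For the second, let $W$ be the right side of (6) with $k=m$. If $W=0$, the first claim already gives zero error almost surely. Otherwise $X_t=e_t^2/W$ satisfies $X_t\ge0$ and $\sum_tX_t\le1$. Let $\bar X_t$ be its conditional mean given the past.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{i\le t}(\bar X_i/2-X_i)$ is a supermartingale starting at one. By Markov's inequality, $\sum_t\bar X_t\le2\ln(e/\delta)$ with probability at least $1-\delta$. ∎

**Proof of Corollary 2(b).** Take $z=(\omega_i\phi_i)_{i\ge1}$, with values in $\ell_2$, where $\omega_i=2^{-i}/\|\phi_i\|_\infty$. The union of the spaces $\mathcal V_N$ is dense in $L_2(\mu;\ell_2)$. For $G\in\mathcal V_N$ and $n\ge N$, the sum in part (a) is at most $N\|G\|_\infty^2$. Hence $\mathbb E\|F-\bar g\|_\mu^2\to0$ as $m\wedge n\to\infty$.

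Let $\mathcal P_n$ be the orthogonal projection onto $\operatorname{span}(\phi_1,\dots,\phi_n)$. Identify a bounded operator $T$ having its range in that span with the element $(\omega_iT\phi_i)_i$ of $L_2(\mu;\ell_2)$. The operators of norm at most $M$ form a closed convex set that contains $\mathcal P_n\mathcal K$. Let $\widehat{\mathcal K}$ be the projection of $\bar g$ onto this set. Then

$$\sum_i\omega_i^2\|(\widehat{\mathcal K}-\mathcal P_n\mathcal K)\phi_i\|_\mu^2\le\|\bar g-\mathcal P_nF\|_\mu^2\le\|\bar g-F\|_\mu^2 .$$

Since $\mathcal P_n\to I$ strongly, the claim holds for each $h=\phi_i$. Linearity, density and $\|\widehat{\mathcal K}-\mathcal K\|\le2M$ extend it to all $h$. ∎

**Proof of Corollary 2(c).** We have

$$\tau_j:=\sup_s\Big(\sum_{i>j}\lambda_i^2\phi_i(s)^2\Big)^{1/2}\le\frac{B\Lambda}{j+1}.$$

Since $F=(\lambda_i\phi_i)_{i\le n}$, truncation gives $\varepsilon_j(F)\le\tau_j$ and $\varepsilon_n(F)=0$. Thus $\sum_{t<m}\varepsilon_{t\wedge n}(F)^2\le2B^2\Lambda^2$. By the Cauchy–Schwarz inequality,

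$$\Big\|\mathcal Kh-\sum_{i\le n}a_i\bar g_i\Big\|_\mu\le\|F-\bar g\|_\mu+\tau_n .$$

The high-probability bound in part (a) completes the proof. ∎
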